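# Critical Nonlinear Growth in Adaptive Control With a High Order Tuner and a Time-Varying Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the nonlinearities of a discrete-time plant may grow if certainty equivalence control is to be globally stable. The plants are noise-free nonlinear autoregressions of any order, with unit delay and known input gain. Stability is required for every analytic nonlinearity of the given growth, and no excitation is assumed.

Let $q\ge2$ regressors grow like $|y|\exp(c\sqrt{\log|y|})$ and the others linearly. Under an explicit hyperparameter condition and with nonzero momentum, the high order tuner of Cui and Annaswamy is stabilizing if and only if $c^2<\frac4q\log\frac{\eta}{\eta-\kappa}$, where $\kappa$ and $\eta$ govern its learning rate. For recursive least squares, with or without forgetting, we obtain a necessary and sufficient condition on power growth for any number of parameters. We also show that a fixed momentum coefficient rules out every power above one, for any learning rate with bounded normalized steps. Normalizing the momentum restores power growth.

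## 1 Introduction

A parameter estimator in adaptive control works inside a feedback loop, where neither excitation nor boundedness of the regressor is known in advance. In discrete time, the standard proof of boundedness requires the regressor to grow at most linearly with the tracking error [2]. High order tuners (HT), which add momentum to the gradient law [3], have been shown to stabilize nonlinear plants under a global Lipschitz assumption [4].

More is known for least squares. For a noise-free plant with one unknown parameter and growth $|y|^b$, Guo and Wei showed that recursive least squares (RLS) is globally stabilizing for $b<8$ and can fail for $b\ge8$ [7]. With noise the critical exponent is $4$ [8], and a polynomial criterion governs noisy first-order plants with several power nonlinearities [9, 10, 11]. With exact data, growth conditions can be avoided by nonlinear weighting in the scalar case [5], or by active identification with orthogonalized projections [6]. We know of no sharp growth condition for an HT, or for noise-free RLS with several parameters.

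Cui and Annaswamy [1] combined an HT with a learning rate modeled on RLS with forgetting. They asked whether the momentum filter interferes with the benefit of that learning rate, and proved that exponential convergence survives for a stable plant under persistent excitation. We ask the same question in closed loop, where the speed of learning decides which plants can be stabilized. For $p$ unknown parameters whose regressors all have growth $g$, the answer is as follows.

| Estimator | Growth tolerated |
|---|---|
| HT with constant learning rate, $p\ge2$ | exactly those $g$ with $\int^\infty s\,g(s)^{-2}ds=\infty$, among $g$ with $g(s)/s$ nondecreasing |
| HT of [1] with nonzero momentum, $p\ge2$ | $s\exp(c\sqrt{\log s})$ exactly when $c^2<\frac4p\log\frac\eta{\eta-\kappa}$ |
| HT with fixed nonzero momentum and any bounded normalized step | no power $s^b$ with $b>1$ |
| RLS, with or without forgetting | $s^b$ exactly when $b<8$ ($p=1$), $b<\frac{3\sqrt6}2$ ($p=2$), $b<\frac{p^{p/(p-1)}}{p-1}$ ($p\ge3$) |

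All rows concern noise-free plants with unit delay and known input gain, and the first two assume the hyperparameter condition (7). The second row is our central result.

The use of determinants and logarithmic growth recursions goes back to [7, 8, 9]. For large regressors the learning rate of [1] performs a space dilation in the sense of Shor [12], and our counting step adapts the volume argument used for such methods.

Section 2 formulates the problem and Section 3 recalls the tuner. Section 4 finds its critical growth, Section 5 compares it with RLS, and Section 6 concludes.

## 2 Problem Statement

Consider, for $k\ge1$, the plant

$$y_k=u_{k-1}+\phi_k^\top\theta^*,\qquad \phi_k=f(y_{k-1},\dots,y_{k-n}),\tag{1}$$

where $\theta^*\in\mathbb R^p$ is unknown and $f:\mathbb R^n\to\mathbb R^p$ is known and analytic. Given a bounded reference $r_k$ and an estimate $\hat\theta_k$ available at time $k-1$, the certainty equivalence input and the resulting error are

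$$u_{k-1}=r_k-\phi_k^\top\hat\theta_k,\qquad e_k=r_k-y_k=\phi_k^\top(\hat\theta_k-\theta^*).\tag{2}$$

Throughout, $C$ denotes positive constants independent of time, $\mathbf e_i$ is the $i$th coordinate vector, and $Y_k=\max\{1,|y_j|:j\le k\}$.

**Definition 2.1.** Let $g_1,\dots,g_p:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. An estimator *tolerates* $(g_1,\dots,g_p)$ if the loop (1)–(2) satisfies $y,u,\hat\theta\in\ell_\infty$ and $e\in\ell_2$ whenever

$$|f_i(x)|\le Cg_i(\max\{1,\|x\|_\infty\}),\qquad i=1,\dots,p.$$

This must hold for all $n$, $C$, $f$, $\theta^*$, bounded references and initial conditions. It *tolerates* $g$ if it tolerates $(g,\dots,g)$.

The stability proofs examine record values of the output. Suppose $Y_k\to\infty$, and take $k_0$ with $Y_{k_0}\ge2\sup|r_k|$. Let $k_1<k_2<\cdots$ be the later times at which $Y_k>Y_{k-1}$, and put $z_j=\log Y_{k_j}$. Then $z_j\uparrow\infty$, and

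$$|e_{k_j}|\ge\tfrac12\exp(z_j),\qquad |\phi_{k_j,i}|\le Cg_i(\exp z_{j-1}).\tag{3}$$

The instability proofs first choose the regressors and then find a plant that generates them. They use the following classical result.

**Theorem 2.1** (Carleman [13]). *For continuous $h:\mathbb R\to\mathbb R$ and $\varepsilon:\mathbb R\to(0,\infty)$, there is a real entire function $\tilde h$ with $|\tilde h-h|<\varepsilon$ on $\mathbb R$.*

**Lemma 2.2.** *Run a deterministic estimator on a prescribed regressor sequence, and set $y_k=-e_k$. Suppose that, for some $y_0$, the numbers $y_0,y_1,\dots$ are distinct, $|y_k|\to\infty$, and $|\phi_{k+1,i}|\le Cg_i(|y_k|)$ for all $i$ and all large $k$. Then the estimator does not tolerate $(g_1,\dots,g_p)$, even for $n=1$ and $r=0$.*

*Proof.* Fix $i$. Narrow disjoint bumps give a smooth function $h_0$ of growth $g_i$ with $h_0(y_k)=\phi_{k+1,i}$. By the theorems of Weierstrass and Mittag-Leffler, there are real entire functions $h_1$ and $w$ such that $h_1$ takes the same values and $w$ has simple zeros exactly at the $y_k$.

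The function $(h_0-h_1)/w$ extends continuously to $\mathbb R$. Approximate it within $1/(1+|w|)$ by a real entire $\tilde h$. Then $f_i=h_1+w\tilde h$ takes the required values, and $|f_i-h_0|\le1$. By induction, the loop with this $f$ reproduces the prescribed sequence. ∎

## 3 The Algorithm

The tuner of [1] starts from $\theta_1,\vartheta_1$ and $F_0\succ0$, and is given by

$$\theta_{k+1}=\theta_k-\beta(\theta_k-\vartheta_k),\tag{4}$$

$$\vartheta_{k+1}=\vartheta_k-\frac{F_k\phi_ke_k}{\mathcal N_k},\tag{5}$$

$$F_k=\lambda\Big(F_{k-1}-\kappa\frac{F_{k-1}\phi_k\phi_k^\top F_{k-1}}{\mathcal N_k}\Big),\qquad \mathcal N_k=1+\eta\phi_k^\top F_{k-1}\phi_k.\tag{6}$$

We use $\hat\theta_k=\theta_{k+1}$, which is available at time $k-1$. Then $\phi_ke_k$ is the gradient used in [1].

For $\eta>0$, put $\rho_*=1-\kappa/\eta$ and $\alpha_*=\lambda\rho_*/\eta$. Throughout Section 4 we assume

$$\lambda\ge1,\qquad 0<\beta\le1,\qquad 0\le2\kappa\le\eta,\qquad |\beta-(2-\beta)\alpha_*|<\frac{\beta-\kappa/\eta}{\sqrt{\rho_*}}.\tag{7}$$

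This differs from the condition in [1], but both tunings simulated there satisfy it (Section 5.3). The choice $\beta=1$ removes the momentum, and $\kappa=0$, $\lambda=1$ makes the learning rate constant.

## 4 Stability Analysis

Let

$$\sigma=\sqrt{1-\beta},\qquad a=\tfrac12\log\frac1{\rho_*},\qquad \rho(t)=1-\kappa t,\qquad \alpha(t)=\lambda t\rho(t).$$

Set $t_k=\phi_k^\top F_{k-1}\phi_k/\mathcal N_k\in[0,1/\eta)$, $\rho_k=\rho(t_k)$ and $\alpha_k=\alpha(t_k)$. Starting from $L_0=F_0^{1/2}$, define $\omega_k\ge0$, unit vectors $v_k$ and matrices $L_k$ by

$$L_{k-1}^\top\phi_k=\omega_kv_k,\qquad S_k=I-(1-\sqrt{\rho_k})v_kv_k^\top,\qquad L_k=L_{k-1}S_k.$$

Induction on (6) gives $L_kL_k^\top=\lambda^{-k}F_k$ and $\mathcal N_k=1+\eta\lambda^{k-1}\omega_k^2$. The matrix $R_k=(L_kL_k^\top)^{-1}$ is unchanged if $\phi_k=0$, and otherwise

$$R_k=R_{k-1}+(\rho_k^{-1}-1)\frac{\phi_k\phi_k^\top}{\omega_k^2},\qquad \omega_k^2=\phi_k^\top R_{k-1}^{-1}\phi_k.\tag{8}$$

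Introduce the scaled errors

$$X_k=L_{k-1}^{-1}(\vartheta_k-\theta^*),\qquad M_k=\sigma L_{k-1}^{-1}(\theta_k-\vartheta_k),\qquad Z_k=X_k+\sigma M_k.$$

Then $\hat\theta_k-\theta^*=L_{k-1}Z_k$ and $e_k=\omega_kv_k^\top Z_k$. Equations (4)–(5) become

$$X_{k+1}=S_k^{-1}(X_k-\alpha_kv_kv_k^\top Z_k),\qquad M_{k+1}=S_k^{-1}(\sigma^2M_k+\sigma\alpha_kv_kv_k^\top Z_k).\tag{9}$$

Write $\xi_k=(X_k,M_k)$. Its pair of components along $v_k$ is multiplied by $A(t_k)$, and its pair along any direction orthogonal to $v_k$ is multiplied by $D$, where

$$A(t)=\frac1{\sqrt{\rho(t)}}\begin{pmatrix}1-\alpha(t)&-\sigma\alpha(t)\\ \sigma\alpha(t)&\sigma^2(1+\alpha(t))\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&\sigma^2\end{pmatrix}.$$

The quantity $\|\xi_k\|^2$ is a reweighted form of the Lyapunov function in [1].

**Lemma 4.1.** *We have $\|A(t)\|\le1-t/C$ on $[0,1/\eta]$. For every regressor sequence, $\|\xi_k\|$ is nonincreasing, $\hat\theta\in\ell_\infty$, and*

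$$|e_k|\le C\omega_k,\qquad \sum_k\frac{e_k^2}{1+\|\phi_k\|^2}<\infty.\tag{10}$$

*Proof.* Let $s_1\ge s_2$ be the singular values of $B=\sqrt\rho A$. Then $s_1s_2=\det B=\sigma^2$, and

$$(s_1-s_2)^2=(B_{11}-B_{22})^2+(B_{12}+B_{21})^2=(\beta-(2-\beta)\alpha)^2.$$

Put $\chi(s)=s-\sigma^2/s$, read as $s$ if $\sigma=0$. Thus $\chi(s_1)=|\beta-(2-\beta)\alpha|$. Consider

$$h_\pm(t)=\chi\big(\sqrt{\rho(t)}\big)\pm\big((2-\beta)\alpha(t)-\beta\big).$$

Both functions are positive at $1/\eta$ by (7). The function $h_+$ is concave and vanishes at $0$, while $h_-$ is nonincreasing because $2\kappa\le\eta$. Hence $\chi(\sqrt\rho)-\chi(s_1)\ge t/C$. Since $\chi$ is increasing, $s_1\ge\sigma$, and $\chi'\le2$ on $[\sigma,\infty)$, the bound on $A$ follows.

Consequently

$$\|\xi_k\|^2-\|\xi_{k+1}\|^2\ge\frac{t_k(v_k^\top Z_k)^2}{C}=\frac{\lambda^{k-1}e_k^2}{C\mathcal N_k}\ge\frac{e_k^2}{C(1+\eta\omega_k^2)}.$$

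Since $\|L_k\|\le\|L_0\|$, the remaining claims follow. ∎

To prove tolerance it is therefore enough to bound $Y_k$.

A large regressor multiplies $\det L_k$ by about $\exp(-a)$. The next lemma shows that this contraction can be spread evenly over all directions while $\xi_k$ decays only subexponentially. The momentum is what carries the error from one direction to the next.

**Lemma 4.2.** *Let $p\ge2$, $\kappa>0$, $\beta<1$, and let $\zeta_k\ge k^2/C$. For every $F_0$ and every $\theta_1=\vartheta_1$, there are $\theta^*$ and regressors for which the errors $e_k$ are nonzero and distinct, and*

$$\log|e_k|=\zeta_k+O(k^{2/3}),\qquad \log\|\phi_k\|\le\zeta_k+\frac{ak}p+O(\sqrt k).$$

*Proof.* Choose $\theta^*$ so that $\xi_1=(\mathbf e_1,0)$. Choosing $\phi_k$ amounts to choosing $\omega_k$ and $v_k$. Write $A=A(1/\eta)$, and read the indices of coordinate vectors modulo $p$.

*Step 1: a nominal sequence.* Take $t_k=1/\eta$ and divide time into stages. Stage $j$ begins with the four directions

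$$v_+,\ v_-,\ v_-,\ v_+,\qquad v_\pm=(\mathbf e_j\pm\mathbf e_{j+1})/\sqrt2.$$

It continues with $T+\lceil j/p\rceil$ consecutive copies of each coordinate vector other than $\mathbf e_{j+1}$. The integer $T$ is chosen below.

Let $\mathcal M_j$ be the map on $\xi$ given by the first four steps, and put $\mathbf b_j=(\mathbf e_j,0)$. This map acts as $AD^2A$ along $v_+$ and as $DA^2D$ along $v_-$. Therefore

$$\gamma:=\mathbf b_{j+1}^\top\mathcal M_j\mathbf b_j=\frac{(AD^2A)_{11}-(DA^2D)_{11}}2=\frac{(1-\sigma^4)\sigma^2\alpha_*^2}{2\rho_*}\in(0,1].$$

The remaining steps act separately on each coordinate pair. Their product is within $\max\{\|A\|,\sigma^2\}^T$ of the projection $\Pi_{j+1}=\mathbf b_{j+1}\mathbf b_{j+1}^\top$. Fix $T$ so that this distance is at most $\gamma^2/16$.

*Step 2: the error decays slowly.* Put $\varepsilon_k=\varepsilon\exp(-k^{2/3})$, with $\varepsilon>0$ small. Set $\omega_k=\Lambda\exp(\zeta_k)$, with $\Lambda$ so large that $1/\eta-t_k\le\varepsilon_k$ for all $k$. Allow $v_k$ to be any unit vector within $\varepsilon_k$ of its nominal value.

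Each step has norm at most one and is Lipschitz in $(v_k,t_k)$. Since $\sum\varepsilon_k\le C\varepsilon$, for small $\varepsilon$ the map of each stage is within $\gamma^2/8$ of $\Pi_{j+1}\mathcal M_j$.

Suppose stage $j$ starts from $x(\mathbf b_j+\delta)$, with $x>0$ and $\|\delta\|\le\gamma/2$. The map $\Pi_{j+1}\mathcal M_j$ sends this vector to $x'\mathbf b_{j+1}$ with $x'\ge\gamma x/2$. The actual image differs from that by at most $\gamma^2x/4\le\gamma x'/2$, so it has the same form. Only $O(\sqrt k)$ stages begin before time $k$, and $\|\xi_k\|$ is nonincreasing. Thus

$$\|\xi_k\|\ge\exp(-C\sqrt k).\tag{11}$$

*Step 3: the learning rate contracts evenly.* Group the stages into rounds of $p$. Round $i$ has length $l_i=O(i)$ and starts after time $i(i-1)/2$.

The nominal product of the $S_k$ over a stage is diagonal. By cyclic symmetry the product over a round is a multiple of $I$, and its determinant shows that it equals $\exp(-al_i/p)I$. The actual product is $\exp(-al_i/p)(I+E_i)$, where

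$$\|E_i\|\le\exp(Ci-i^{4/3}/C).$$

These bounds are summable and all factors are invertible. Hence the partial products of the $I+E_i$ are bounded, and so are their inverses. The unfinished round at time $k$ has $O(\sqrt k)$ steps, so

$$\|L_k^{-1}\|\le\exp(ak/p+C\sqrt k).$$

This gives the bound on $\phi_k=\omega_kL_{k-1}^{-\top}v_k$.

*Step 4: every output is large.* Put $U_k=X_k+\sigma^3M_k$, and let $n_k$ be a unit vector orthogonal to $U_k$. There is $c_0>0$, depending only on $p$, such that a nonempty open set of allowed $v_k$ satisfies

$$|v_k^\top w|\ge c_0\varepsilon_k\|w\|\quad\text{for }w=Z_k,\quad w=U_k-\beta\alpha_kZ_k,\quad w=n_k.$$

Indeed, each condition excludes a fraction $O(c_0)$ of the allowed spherical cap. Note that $\alpha_k$ is already determined by $\omega_k$.

By (9), $Z_{k+1}=S_k^{-1}(U_k-\beta\alpha_kv_kv_k^\top Z_k)$, and $S_k^{-1}\succeq I$. Taking components orthogonal and parallel to $v_k$ gives

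$$\|Z_{k+1}\|\ge c_0\varepsilon_k\max\{\|U_k\|,\|U_k-\beta\alpha_kZ_k\|\}\ge\varepsilon_k\|\xi_k\|/C.$$

The last inequality holds because $\alpha_k\ge\alpha_*/2$ for small $\varepsilon$, and $(X,M)\mapsto(U,Z)$ is invertible for $0<\sigma<1$. Together with (11), it yields

$$\exp(-Ck^{2/3})\le|v_k^\top Z_k|\le\sqrt2,$$

which is the estimate for $e_k$. Finally, $v\mapsto v^\top Z_k$ takes infinitely many values on the open set above, so $e_k$ can be made different from all earlier errors. ∎

We can now state the main result.

**Theorem 4.3.** *Assume (7) and $\kappa>0$. Let $1\le q\le p$ and $c>0$, and take $g_i(s)=s\exp(c\sqrt{\log s})$ for $i\le q$ and $g_i(s)=s$ for $i>q$. Define*

$$c_*=2\sqrt{\frac1q\log\frac\eta{\eta-\kappa}}.$$

*(i) If $c<c_*$, the tuner (4)–(6) tolerates $(g_1,\dots,g_p)$.*

*(ii) If $c\ge c_*$, $q\ge2$ and $\beta<1$, it does not. For every $F_0$ and $\theta_1=\vartheta_1$, some first-order plant of this growth has a closed-loop trajectory with $|y_k|\to\infty$.*

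*Proof.* Note that $c_*^2=8a/q$.

(i) Suppose $Y_k\to\infty$, and fix $a'<a$ with $c^2<8a'/q$. By (3) and (10), $\omega_{k_j}\ge\exp(z_j)/C\to\infty$. Increasing $k_0$, we may therefore assume $\rho_{k_j}\le\exp(-2a')$ for all $j\ge1$. Put

$$w_j=\phi_{k_j}/\omega_{k_j},\qquad d_j=z_{j-1}+c\sqrt{z_{j-1}}-z_j.$$

The first $q$ components of $w_j$ are bounded by $C\exp(d_j)$, and the others by $C$. Also $d_j\ge-C$, because $|e_k|\le C\|\phi_k\|$.

For a finite nonempty index set $J$, let

$$Q_J=R_0+(\exp(2a')-1)\sum_{j\in J}w_jw_j^\top.$$

Add these terms in increasing order of $j$. By (8), the matrix $Q$ present just before term $j$ satisfies $Q\preceq R_{k_j-1}$, so $w_j^\top Q^{-1}w_j\ge1$. Each term thus multiplies the determinant by at least $\exp(2a')$. Hadamard's inequality now gives

$$\exp(2a'|J|)\det R_0\le\det Q_J\le C|J|^p\exp\Big(2q\max_{j\in J}d_j\Big).$$

It follows that the $i$th smallest of $d_1,\dots,d_m$ is at least $a'i/q-C\log(i+1)$. Summing over $i$ and using the definition of $d_j$,

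$$z_m\le c\sum_{j=0}^{m-1}\sqrt{z_j}-\frac{a'm^2}{2q}+O(m\log m).\tag{12}$$

From $d_j\ge-C$ we get $\sqrt{z_j}\le\sqrt{z_{j-1}}+C$, so $\tau=\limsup\sqrt{z_m}/m$ is finite. Dividing (12) by $m^2$ yields

$$\frac{a'}{2q}\le\frac{c\tau}2-\tau^2\le\frac{c^2}{16}.$$

This contradicts the choice of $a'$.

(ii) It suffices to treat $c=c_*$. If the last $p-q$ regressors vanish, the first $q$ components of the estimates and the leading block of $F_k$ follow the tuner in dimension $q$. We may thus assume $p=q$.

Put $\tau=c_*/4$, so that $a/q=2\tau^2$. Apply Lemma 4.2 with $\zeta_k=\tau^2(k+k^{3/4})^2$, and set $y_k=-e_k$ and $y_0=0$. Since $\zeta_{k+1}-\zeta_k=\tau^2(2k+\frac72k^{3/4})+O(\sqrt k)$,

$$\log\|\phi_{k+1}\|-\log|y_k|\le\tau^2\big(4k+\tfrac72k^{3/4}\big)+O(k^{2/3}).$$

On the other hand,

$$c_*\sqrt{\log|y_k|}=\tau^2\big(4k+4k^{3/4}\big)+O(1).$$

Hence $\|\phi_{k+1}\|\le g_1(|y_k|)$ for large $k$, and Lemma 2.2 applies. ∎

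*Remark 1.* The threshold does not depend on $\lambda$ or on the number of linear regressors. Momentum enters through (7), which forces $\kappa/\eta<\beta$ and hence $c_*^2<\frac4q\log\frac1{1-\beta}$. The theorem does not assert that $F_k$ is bounded when $\lambda>1$.

*Remark 2.* Part (i) uses the growth assumption only through the bound $|\phi_{k,i}|\le Cg_i(Y_{k-1})$. It therefore covers minimum-phase ARMA plants with additional unknown linear terms in $u_{k-2},\dots,u_{k-m}$. Inverting the stable input polynomial bounds these inputs by $Cg_1(Y_{k-1})$, and they are then counted in $q$.

*Remark 3.* Boundedness in part (i) survives an additive disturbance of known size $\bar w$ if a dead zone is used. Give the tuner a zero regressor whenever $|r_k-y_k|\le K\bar w$. At the other steps, the disturbance multiplies $\alpha_k$ by $1+O(1/K)$, which changes $A(t_k)$ by $O(t_k/K)$. For large $K$ the contraction in Lemma 4.1 persists. All large records lie outside the dead zone, so the proof applies unchanged.

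The next theorem shows how much of this growth is owed to the time-varying learning rate.

**Theorem 4.4.** *Assume (7) with $\kappa=0$ and $\lambda=1$. Let $p\ge2$ and let $g(s)/s$ be nondecreasing. The tuner tolerates $g$ if and only if $\int_1^\infty s\,g(s)^{-2}ds=\infty$.*

*Proof.* If $Y_k\to\infty$, then (3) gives, at every record time $k$,

$$\int_{Y_{k-1}}^{Y_k}\frac{s\,ds}{g(s)^2}\le\frac{Y_k^2}{2g(Y_{k-1})^2}\le\frac{Ce_k^2}{1+\|\phi_k\|^2}.$$

By (10), the integral converges.

Conversely, suppose that it converges. Put $\omega_k=g(2^{k-1}\Lambda)$ and $\delta_k=2^k\Lambda/\omega_k$. Since $s/g(s)$ is nonincreasing,

$$\sum_k\delta_k^2\le C\int_{\Lambda/2}^\infty\frac{s\,ds}{g(s)^2},$$

which tends to zero as $\Lambda\to\infty$. Start from $\xi_1=(\mathbf e_1,0)$. As long as $\|Z_k\|\ge\delta_k$, we can choose $v_k$ with $v_k^\top Z_k=-\delta_k$. Here $S_k=I$, so (9) gives

$$\|M_{k+1}\|\le\sigma^2\|M_k\|+\alpha_*\delta_k,\qquad \|X_{k+1}\|^2\ge\|X_k\|^2-2\alpha_*\delta_k(\delta_k+\|M_k\|).$$

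The first inequality implies $\sum\|M_k\|^2\le C\sum\delta_k^2$. For large $\Lambda$, induction then gives $\|Z_k\|\ge\frac12\ge\delta_k$ for all $k$. Thus $y_k=2^k\Lambda$, and Lemma 2.2 applies with $y_0=\Lambda$. ∎

## 5 Comparison To RLS With Forgetting

### 5.1 The Critical Exponents of Least Squares

For $\lambda\ge1$ and $P_0\succ0$, RLS with forgetting factor $1/\lambda$ is

$$\hat\theta_{k+1}=\hat\theta_k-\frac{P_{k-1}\phi_ke_k}{\mathcal N_k},\qquad P_k=\lambda\Big(P_{k-1}-\frac{P_{k-1}\phi_k\phi_k^\top P_{k-1}}{\mathcal N_k}\Big),\tag{13}$$

where now $\mathcal N_k=1+\phi_k^\top P_{k-1}\phi_k$. Put $R_k=\lambda^kP_k^{-1}$ and $h=R_0(\hat\theta_1-\theta^*)$. The matrix inversion lemma gives

$$R_k=R_{k-1}+\lambda^{k-1}\phi_k\phi_k^\top,\qquad \hat\theta_k-\theta^*=R_{k-1}^{-1}h.\tag{14}$$

The estimates are thus bounded. Moreover, $h^\top R_k^{-1}h$ decreases at step $k$ by at least $e_k^2/(1+\|P_0\|\|\phi_k\|^2)$. Once again, tolerance follows from a bound on $Y_k$.

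For exponents $b_1\ge\dots\ge b_p\ge0$, define

$$H(x)=(1-x)\sum_{i=1}^{p-1}b_ix^i+(1-2x)_+\,b_px^p,\qquad 0\le x\le1,$$

where $(\cdot)_+$ denotes the positive part.

**Lemma 5.1.** *Suppose $\max H<1$. There are no nonnegative sequences $z_j,\ell_j$, zero for $j\le0$, such that $z_j\to\infty$, $z_j\le C^j$, $\ell_j\le b_pz_{j-p}$, and*

$$\sum_{i\le j}z_i+\sum_{i<j}\ell_i\le\sum_{i=1}^{p-1}b_iz_{j-i}+\ell_j+Cj\qquad(j\ge1).\tag{15}$$

*Proof.* Suppose they exist, and let $x_0\in(0,1]$ be the radius of convergence of $\sum z_jx^j$. For $0<x<x_0$, $x\le\bar x<1$ and an integer $m\ge1$, write

$$\langle z\rangle=\sum_{j\ge1}x^j(\bar x/x)^{\min\{j,m\}}z_j<\infty.$$

Delaying a nonnegative sequence by $i$ steps multiplies this sum by a factor between $x^i$ and $\bar x^i$. Hence (15) implies

$$\frac{\langle z\rangle+x\langle\ell\rangle}{1-x}\le\sum_{i<p}b_i\bar x^i\langle z\rangle+\langle\ell\rangle+\frac C{(1-\bar x)^2}.$$

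Since $0\le\langle\ell\rangle\le b_p\bar x^p\langle z\rangle$,

$$\Big[1-(1-x)\sum_{i<p}b_i\bar x^i-(1-2x)_+b_p\bar x^p\Big]\langle z\rangle\le\frac{C(1-x)}{(1-\bar x)^2}.$$

If $x_0<1$, take $x<x_0<\bar x$ so close together that the bracket is positive. Letting $m\to\infty$ gives $\sum z_j\bar x^j<\infty$, a contradiction. If $x_0=1$, take $\bar x=x\uparrow1$. Then $(1-x)\sum z_jx^j$ stays bounded, which contradicts $z_j\to\infty$. ∎

We also need a bound on minors. Write $R_0=\sum_{j=1-p}^0\psi_j\psi_j^\top$, and let $Q_k=\sum_{j\le k}\psi_j\psi_j^\top$. Suppose $|\psi_{j,i}|\le C^j\exp(b_i\zeta_j)$ for $j\ge1$, where $\zeta_j$ is nondecreasing and zero for $j\le0$. Put

$$\Sigma_m(k)=\sum_{i=1}^mb_i\zeta_{k+1-i}.$$

By the rearrangement inequality, every $m\times m$ minor formed from the vectors $\psi_j$, $j\le k$, has modulus at most $\exp(\Sigma_m(k)+Ck)$. The Cauchy–Binet formula then gives, for $k\ge1$,

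$$\det Q_k\le\exp(2\Sigma_p(k)+Ck),\qquad \frac{\det Q_k}{\lambda_{\min}(Q_k)}\le\operatorname{tr}\operatorname{adj}Q_k\le\exp(2\Sigma_{p-1}(k)+Ck).\tag{16}$$

**Theorem 5.2.** *Let $b_1\ge\dots\ge b_p>0$ and $\lambda\ge1$. The estimator (13) tolerates $(s^{b_1},\dots,s^{b_p})$ if and only if $\max_{[0,1]}H<1$.*

*Proof. Sufficiency.* Suppose $Y_k\to\infty$. Set $z_j=0$ for $j\le0$, which only changes the constant in (3). Take $\psi_j=\phi_{k_j}$ and $\zeta_j=z_{j-1}$ for $j\ge1$, and define

$$\ell_j=\min\Big\{\frac12\log\frac{\lambda_{\min}(Q_j)}{\lambda_{\min}(R_0)},\ b_pz_{j-p}\Big\}.$$

Since $Q_{j-1}\preceq R_{k_j-1}$, equation (14) and the Cauchy–Schwarz inequality give

$$e_{k_j}^2\le(h^\top Q_{j-1}^{-1}h)(\psi_j^\top Q_{j-1}^{-1}\psi_j)\le C\exp(-2\ell_{j-1})\frac{\det Q_j}{\det Q_{j-1}}.$$

The two bounds in (16) combine to give $\frac12\log\det Q_j\le\Sigma_{p-1}(j)+\ell_j+Cj$. Taking logarithms above, summing, and using (3), we obtain (15). Also $z_j\le b_1z_{j-1}+C$, because the estimates are bounded. This contradicts Lemma 5.1.

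*Necessity.* Let $H(x)\ge1$, so that $0<x<1$. If $x\ge\frac12$, then $p\ge2$, and we replace $b_p$ by $0$. This only shrinks the class of plants. In either case the polynomial

$$H_0(s)=(1-s)\sum_{i<p}b_is^i+(1-2s)b_ps^p$$

satisfies $H_0(x)\ge1$ and $H_0(1)\le0$. Choose $\bar x\in(x,1)$ with $H_0(\bar x)<1$, and put $\zeta_k=x^{-k}-\bar x^{-k}$ for $k\ge0$. Choose $\theta^*$ so that $h=\mathbf e_p$, and let

$$\phi_{k,i}=c_{k,i}K^{-ik}\exp(b_i\zeta_k),\qquad c_{k,i}\in[1,2],\qquad K=2^{p+1}p!.$$

Since $R_{k-1}^{-1}h\ne0$, the $c_{k,i}$ can be chosen successively so that the $e_k$ are nonzero and distinct.

Consider a minor whose rows are regressors in decreasing order of time, and whose columns are $1,\dots,m$. By rearrangement, each term in its expansion other than the diagonal one is at most $2^m/K$ times the diagonal term in modulus. The minor is therefore positive and at least half of its diagonal term.

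Now take $\psi_j=\lambda^{(j-1)/2}\phi_j$ for $j\ge1$, so that $Q_k=R_k$. By Cauchy–Binet,

$$e_k\det R_{k-1}=\sum_J\det(\phi_k,\psi_J)\det(\mathbf e_p,\psi_J),$$

where $J$ runs over the sets of $p-1$ indices below $k$, listed in decreasing order. The terms in which all indices are positive share one sign. Among them, $J=\{k-1,\dots,k-p+1\}$ gives a term of modulus at least

$$\exp\big(\Sigma_p(k)+\Sigma_{p-1}(k-1)-Ck\big).$$

The other terms occur only if $p\ge2$, and their total modulus is at most $\exp(\Sigma_p(k)+\Sigma_{p-2}(k-1)+Ck)$. They are negligible because $b_{p-1}>0$ and $\zeta_k$ grows exponentially. With (16), we obtain for large $k$

$$\begin{aligned}\log|e_k|&\ge\Sigma_p(k)+\Sigma_{p-1}(k-1)-2\Sigma_p(k-1)-Ck\\&=x^{-k-1}H_0(x)-\bar x^{-k-1}H_0(\bar x)-Ck\\&\ge\zeta_{k+1}+(1-H_0(\bar x))\bar x^{-k-1}-Ck\ \ge\ \zeta_{k+1}.\end{aligned}$$

Thus $|e_k|\to\infty$ and $|\phi_{k+1,i}|\le2|e_k|^{b_i}$ for large $k$. Lemma 2.2 applies with $y_0=0$. ∎

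*Remark 4.* For equal exponents, $H(x)=b\,(x-x^p\min\{1,2x\})$. Its maximum is at $x=\frac14$ for $p=1$, at $x=1/\sqrt6$ for $p=2$, and at $x=p^{-1/(p-1)}$ for $p\ge3$. This gives the exponents listed in Section 1. The case $p=1$, $\lambda=1$ is the result of [7].

### 5.2 The Effect of Momentum

No choice of learning rate with bounded normalized steps closes the gap between Theorems 4.3 and 5.2.

**Theorem 5.3.** *Keep (4), with $0<\beta<2$ and $\beta\ne1$. Replace (5) by $\vartheta_{k+1}=\vartheta_k-K_ke_k$, where the vectors $K_k$ are chosen by any rule that keeps $|\phi_k^\top K_k|\le\bar\alpha$. Let $b>1$, $r=0$, and*

$$\phi_k=(1+y_{k-1}^2+y_{k-2}^2)^{b/2}\,\mathbf e_1.$$

*If $\mathbf e_1^\top(\theta_1-\theta^*)\ne0$, the output is unbounded for all sufficiently large $|y_0|$.*

*Proof.* The numbers $x_k=\mathbf e_1^\top(\theta_{k+1}-\theta^*)$ satisfy

$$x_{k+1}=(2-\beta-\beta\phi_k^\top K_k)x_k-(1-\beta)x_{k-1}.$$

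Solving for $x_{k-1}$ and iterating gives $\max\{|x_k|,|x_{k+1}|\}\ge|x_0|\Gamma^{-k}$, where $\Gamma=(3+2\bar\alpha)/|1-\beta|$. Starting from $m_0=0$, we can therefore pick $m_{j+1}\in\{m_j+1,m_j+2\}$ with $|x_{m_{j+1}}|\ge|x_0|\Gamma^{-2j-1}$. Then

$$\log|y_{m_{j+1}}|\ge b\log|y_{m_j}|-C(j+1),$$

with $C$ independent of $y_0$. The sequence diverges once $\log|y_0|>C\sum_{j\ge1}jb^{-j}$. ∎

Power growth becomes possible if the momentum is reduced when the normalizing signal is large. With $P_k$ and $\mathcal N_k$ as in (13), $\mathcal N_0=1$ and $\hat\theta_k=\theta_{k+1}$, consider

$$\theta_{k+1}=\vartheta_k+\frac{1-\beta}{\sqrt{\mathcal N_k\mathcal N_{k-1}}}(\theta_k-\vartheta_k),\qquad \vartheta_{k+1}=\vartheta_k-\frac{P_{k-1}\phi_ke_k}{\mathcal N_k}.\tag{17}$$

This is causal, since $\phi_k$ is known at time $k-1$.

**Theorem 5.4.** *Let $\frac13\le\beta\le1$, $\lambda\ge1$ and $b_1\ge\dots\ge b_p>0$. The tuner (17) tolerates $(s^{b_1},\dots,s^{b_p})$ whenever*

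$$(1-x)\sum_{i=1}^pb_ix^i<1\qquad\text{for all }x\in[0,1].\tag{18}$$

*Proof.* The matrix $P_k$ obeys (6) with $\kappa=\eta=1$. Define $t_k$, $L_k$ and $X_k$ as in Section 4, so that $\rho_k=1-t_k=1/\mathcal N_k$. Now put

$$M_k=\frac{\sigma L_{k-1}^{-1}(\theta_k-\vartheta_k)}{\sqrt{\mathcal N_{k-1}}},\qquad Z_k=X_k+\sigma\sqrt{\rho_k}M_k.$$

Again $\hat\theta_k-\theta^*=L_{k-1}Z_k$. The update of $(X_k,M_k)$ is $\operatorname{diag}(1,\sigma^2\rho_k)$ orthogonally to $v_k$, and along $v_k$ it is

$$\begin{pmatrix}\sqrt{\rho_k}&-\sigma t_k\\ \sigma t_k&\sigma^2\sqrt{\rho_k}(1+t_k)\end{pmatrix}.$$

This matrix has determinant $\sigma^2$. Its singular values differ by $\sqrt{\rho_k}\,|\beta-(1-\beta)t_k|$, which is at most $\beta\sqrt{\rho_k}$ because $\beta\ge\frac13$. Since $\chi(1)=\beta$, the argument of Lemma 4.1 bounds its norm by $1-\beta t_k/4$. Hence the estimates are bounded and (10) holds.

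If $Y_k\to\infty$, define $Q_j$ as in the sufficiency part of Theorem 5.2. Then $e_{k_j}^2\le C\omega_{k_j}^2\le C\det Q_j/\det Q_{j-1}$, and (16) gives

$$\sum_{i\le j}z_i\le\sum_{i=1}^pb_iz_{j-i}+Cj.$$

This contradicts Lemma 5.1, applied with $\ell=0$ and the $p+1$ exponents $(b_1,\dots,b_p,0)$. ∎

*Remark 5.* After the substitution $x\mapsto1/x$, condition (18) is the polynomial criterion known for noisy first-order plants [9, 10]. We do not claim that it is necessary for (17).

### 5.3 Numerical Values

The table evaluates (7) and Theorem 4.3 for the two tunings simulated in [1]. The entries are computed from the formulas.

| $(\lambda,\beta,\kappa,\eta)$ | Last inequality of (7) | $c_*$ |
|---|---|---|
| $(1.01,\ 0.6,\ 0.7,\ 3.6)$ | $0.284<0.452$ | $0.930/\sqrt q$ |
| $(1/0.99,\ 0.5,\ 1.06,\ 3)$ | $0.173<0.182$ | $1.320/\sqrt q$ |

Both tunings tolerate $s(1+\log s)^N$ for every $N\ge0$. A constant learning rate with $p\ge2$ does so only for $N\le\frac12$.

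For $p=1,\dots,5$, the critical exponents of RLS are $8$, $3.674$, $2.598$, $2.117$ and $1.869$. RLS therefore tolerates cubic growth exactly when $p\le2$, and quadratic growth exactly when $p\le4$.

## 6 Conclusion

For noise-free plants with unit delay and known input gain, we found exact growth thresholds for the tuner of [1], for its constant-rate version, and for RLS with any number of parameters. Under (7), the time-varying learning rate raises the tolerated growth from about $|y|\sqrt{\log|y|}$ to $|y|\exp(c\sqrt{\log|y|})$ with $c<c_*$. A fixed momentum coefficient with bounded normalized steps prevents superlinear power growth, and normalizing the momentum removes that obstacle.

The thresholds are worst-case values over all analytic nonlinearities of a given growth, so a particular plant may do better. The exact constant in Theorem 4.3 for $q=1$ or $\beta=1$ is not determined here, nor is the effect of longer delays.
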